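# Longtime behavior of the transient limit of the random walk Metropolis algorithm: General targets and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out of stationarity, each component of the random walk Metropolis algorithm for an $n$-fold product target converges, as $n\to\infty$, to a diffusion which is nonlinear in the sense of McKean. Jourdain, Lelièvre and Miasojedow (*Bernoulli* **20** (2014) 1930–1978) proved that, under a logarithmic Sobolev inequality, the relative entropy of this diffusion decays exponentially, at an unspecified rate depending on the initial entropy.

We prove that the entropy tends to zero without any functional inequality, and we determine the optimal exponential rates. In total variation, the optimal rate is the spectral gap of a rank-one perturbation of the Langevin generator. It is positive if and only if a Poincaré inequality holds. In entropy, the optimal rate over all initial laws of finite entropy also involves the gradient flow of the potential at infinity. It is positive if and only if a logarithmic Sobolev inequality holds. The initial entropy then only causes a delay, of the order of its square root, and this order is optimal.

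For the algorithm itself, we prove that the propagation of chaos is uniform in time, again without any functional inequality.

## 1. Introduction

The random walk Metropolis (RWM) algorithm samples a density $p$ on $\mathbb R^n$ by proposing centered Gaussian increments with covariance $\sigma_n^2\,\mathrm{Id}$, and accepting a move from $x$ to $y$ with probability $1\wedge p(y)/p(x)$. The basic model for its behavior in high dimension is $p(x)=\prod_{i=1}^n e^{-V(x_i)}$, with $\sigma_n^2=\ell^2/n$. Throughout the paper, $\ell>0$ is fixed and

$$V\in C^3(\mathbb R),\qquad V''\text{ and }V'''\text{ are bounded},\qquad \int_{\mathbb R}e^{-V}=1. \tag{1}$$

We set $\psi_\infty=e^{-V}$ and $\mu(dx)=\psi_\infty(x)\,dx$. With $\Phi$ the standard normal distribution function, let

$$I=\int (V')^2\,d\mu=\int V''\,d\mu,\qquad h=2\ell^2\,\Phi\big(-\ell\sqrt I/2\big).$$

Roberts, Gelman and Gilks [18] showed that, in the stationary regime and with time accelerated by $n$, one component converges to the Langevin diffusion $dX_t=\sqrt h\,dB_t-\frac h2V'(X_t)\,dt$. The transient regime was studied for Gaussian targets in [7], and for changes of measure from Gaussian laws on a Hilbert space in [13]. Under (1), Jourdain, Lelièvre and Miasojedow [12] identified the transient limit as

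$$dX_t=\Gamma^{1/2}(a,b)\,dB_t-\mathcal G(a,b)V'(X_t)\,dt,\qquad a=\mathbb E[V'(X_t)^2],\quad b=\mathbb E[V''(X_t)], \tag{2}$$

where the functions $\Gamma$ and $\mathcal G$ are given in (5) below.

Let $\psi_t$ be the density of $X_t$, and let

$$H(\psi|\psi_\infty)=\int\psi\ln\frac{\psi}{\psi_\infty},\qquad J(\psi|\psi_\infty)=\int\Big|\partial_x\ln\frac\psi{\psi_\infty}\Big|^2\psi$$

be the relative entropy and the Fisher information. The logarithmic Sobolev inequality LSI($\rho$) is the bound $H\le J/(2\rho)$ for all $\psi$. The main theorem of [11] (Theorem 2 there) states that, under LSI($\rho$) and for an initial density with finite entropy and $\mathbb E[V'(X_0)^2]<\infty$,

$$H(\psi_t|\psi_\infty)\le e^{-t\lambda(H(\psi_0|\psi_\infty))}\,H(\psi_0|\psi_\infty), \tag{3}$$

where $\lambda(\cdot)$ is some positive nonincreasing function. To our knowledge, this is still the best result on the longtime behavior of (2).

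It leaves three questions open. First, under (1), a logarithmic Sobolev inequality forces $V(x)$ to be of order $x^2$ (Lemma 6 below), so that even convergence is not known for logistic or Student targets. Second, the rate in (3) is not identified, and it deteriorates with the initial condition. Third, the limit (2) is established on bounded time intervals only, so that (3) does not describe the longtime behavior of the algorithm. This article answers the three questions, after preliminaries in Section 2.

In Section 3, we prove that $H(\psi_t|\psi_\infty)\to0$ for **every** $V$ satisfying (1), and every initial law with finite entropy or finite mean energy (Theorem 2). We also obtain subexponential rates for heavy-tailed targets.

In Section 4, we find the optimal exponential rates in terms of two constants: the spectral gap $\lambda_\star$ of the linearized equation, and the rate $\gamma$ at which the gradient flow of $V$ comes back from infinity. For initial laws with light tails, the optimal rate in total variation is $h\lambda_\star/2$ (Theorem 3). For initial laws with finite entropy, the optimal rate in entropy is $\Lambda=h(\lambda_\star\wedge\gamma)$. More precisely, for $0<\lambda<\Lambda$,

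$$H(\psi_t|\psi_\infty)\le C\,H(\psi_0|\psi_\infty)\exp\Big(C\sqrt{H(\psi_0|\psi_\infty)}-\lambda t\Big),$$

with $C$ independent of $\psi_0$, and neither $\Lambda$ nor the square root can be improved (Theorem 4).

In Section 5, we prove that (2) approximates the algorithm uniformly in time, and that $H(\psi_t|\psi_\infty)$ is the limit of the log-likelihood ratio per component of the chain (Theorem 5). Technical lemmas are proved in the appendices.

## 2. The mean-field limit of the RWM algorithm

We write $L=\|V''\|_\infty$ and $\langle m,\varphi\rangle=\int\varphi\,dm$. The norm and the scalar product of $L^2(\mu)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The letters $c,C$ denote positive constants which may change from line to line. They do not depend on the initial law unless we say so.

### 2.1. The algorithm and its limit

Let $(G^i_k)$ be standard normal variables and $(U_k)$ uniform variables on $[0,1]$, all independent of each other and of $X_0^n$. The chain $X^n_k=(X_k^{1,n},\dots,X_k^{n,n})$ is defined by

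$$X^{i,n}_{k+1}=X^{i,n}_k+\sigma_nG^i_{k+1}1_{\mathcal A_{k+1}},\qquad \mathcal A_{k+1}=\Big\{U_{k+1}\le e^{\sum_i(V(X_k^{i,n})-V(X_k^{i,n}+\sigma_nG^i_{k+1}))}\Big\}. \tag{4}$$

Let $\mathcal F^n_k$ be the $\sigma$-field generated by the variables used up to step $k$. For $0<a<\infty$, the coefficients of (2) are

$$\mathcal G(a,b)=\ell^2e^{\ell^2(a-b)/2}\,\Phi\Big(\frac{\ell(b-2a)}{2\sqrt a}\Big),\qquad \Gamma(a,b)=\ell^2\Phi\Big(-\frac{\ell b}{2\sqrt a}\Big)+\mathcal G(a,b). \tag{5}$$

Moreover, $(\Gamma,\mathcal G)=(\ell^2/2,0)$ if $a=\infty$, and $(\Gamma,\mathcal G)=\ell^2e^{-\ell^2b^+/2}(1,1_{\{b>0\}})$ if $a=0$. Note that $\Gamma(I,I)=h$.

A sequence of exchangeable random vectors is *$m$-chaotic* if, for each $j$, the law of the first $j$ components converges weakly to $m^{\otimes j}$. Equivalently, the empirical measures converge to $m$ in probability [22]. From now on, $m$ denotes the law of $X_0$. We use the following known results.

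**Theorem 1** ([12], Theorem 1, Propositions 1 and 2, Lemmas 2 and 3).

(i) *One has $0\le\mathcal G\le\Gamma\le\ell^2$, and $\Gamma\ge c$ on $[0,\infty]\times[\inf V'',\sup V'']$. For every $m$, equation (2) has at most one solution, and this solution satisfies*

$$\mathbb E[(X_t-X_{t'})^2]\le C\big(|t-t'|+|t-t'|^2\big). \tag{6}$$

*If $\langle m,(V')^2\rangle=\infty$, the solution is $X_0+\ell B_t/\sqrt2$. If $\langle m,(V')^4\rangle<\infty$, a strong solution exists.*

(ii) *Assume that $(X^n_0)_n$ is exchangeable and $m$-chaotic, with $\sup_n\mathbb E[V'(X_0^{1,n})^4]<\infty$. Then the linear interpolations of $k/n\mapsto X_k^{i,n}$ are chaotic on $C(\mathbb R_+,\mathbb R)$, with limit the law of $X$. Moreover, locally uniformly in $t$,*

$$\mathbb E\big|\mathbb P(\mathcal A_{\lfloor nt\rfloor+1}|\mathcal F^n_{\lfloor nt\rfloor})-\ell^{-2}\Gamma\big(\mathbb E[V'(X_t)^2],\mathbb E[V''(X_t)]\big)\big|\to0 .$$

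**Definition 1.** The law $m$ is *admissible* if $\langle m,V\rangle<\infty$ or $H(m|\mu)<\infty$.

Dirac masses are admissible, and so are all the initial laws considered in [11]. We write $H(\psi_0|\psi_\infty)=H(m|\mu)\in[0,\infty]$ even if $m$ has no density. By Lemma 1 below, an admissible law satisfies $\langle m,(V')^2\rangle<\infty$. We check in Appendix B that (2) then has a solution.

### 2.2. A change of time

Define $s(t)=\frac12\int_0^t\Gamma$, where $\Gamma$ is evaluated along the solution, and let $Z_{s(t)}=X_t$. Then $c\le s'(t)\le C$ and, for a Brownian motion $W$,

$$dZ_s=\sqrt2\,dW_s-(1+\varepsilon_s)V'(Z_s)\,ds, \tag{7}$$

where $\varepsilon_s=2\mathcal G/\Gamma-1\in[-1,1]$ is deterministic. Most proofs use this clock. We denote by $f_s$ the density of $Z_s$ with respect to $\mu$, and by $a_s,b_s,H_s,J_s$ the two moments, the entropy and the Fisher information of its law.

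The next two lemmas are proved in Appendices A and B. Let

$$\kappa=\frac{\xi}{I}\Big(\frac{\Phi'(\xi)}{\Phi(-\xi)}-\xi\Big),\qquad\text{where }\xi=\frac{\ell\sqrt I}2.$$

**Lemma 1.** (i) *The potential $V$ tends to $+\infty$ at infinity, and*

$$(V')^2\le2L(V-\min V),\qquad \int_{x-1}^{x+1}e^{\pm V}\ge c\,e^{\pm V(x)}. \tag{8}$$

(ii) *One has $\int e^{(V')^2/(4L)}d\mu\le\sqrt2$. For every density $\psi$ with entropy $H=H(\psi|\psi_\infty)$,*

$$\Big|\int(V')^2\psi-I\Big|+\Big|\int V''\psi-I\Big|\le C(\sqrt H+H). \tag{9}$$

(iii) *For $u\in H^1(\mu)$,*

$$\|V'u\|\le2\|u'\|+\sqrt L\,\|u\|. \tag{10}$$

(iv) *There is a smooth function $K\ge0$ on $(0,\infty)\times\mathbb R$, with $K(I,I)=\kappa$, such that*

$$\frac{2\mathcal G(a,b)}{\Gamma(a,b)}-1=K(a,b)(b-a),\qquad 1-aK(a,b)\ge\frac c{\sqrt{1+a}}\quad\text{if }|b|\le L. \tag{11}$$

In particular, $0\le\kappa I<1$. We will often use the following consequence of (9): when $H_s$ is small, the three quantities $\varepsilon_s$, $K(a_s,b_s)-\kappa$ and $\Gamma(a_s,b_s)-h$ are $O(\sqrt{H_s})$.

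Let $\theta_\tau$ be the gradient flow, defined by $\partial_\tau\theta_\tau(x)=-V'(\theta_\tau(x))$ and $\theta_0(x)=x$. Set $\tau(s)=\int_0^s(1+\varepsilon_r)\,dr$ and $W_s^*=\sup_{r\le s}|W_r|$.

**Lemma 2.** *Let $Z$ solve (7) for an arbitrary measurable function $\varepsilon:\mathbb R_+\to[-1,1]$.*

(i) *For all $x\in\mathbb R$,*

$$|Z_s-\theta_{\tau(s)}(x)|\le e^{2Ls}\big(|Z_0-x|+\sqrt2W^*_s\big),\qquad |Z_s-Z_0|\le e^{2Ls}\big(2s|V'(Z_0)|+\sqrt2W_s^*\big). \tag{12}$$

(ii) *For $s>0$, the variable $Z_s$ has a Lebesgue density bounded by $e^{2Ls}/\sqrt{4\pi s}$. On each compact subset of $(0,\infty)\times\mathbb R$, this density has a positive lower bound, which is uniform in $\varepsilon$ and in the initial laws belonging to a tight family. Moreover,*

$$\partial_sf=\mathcal L_sf:=e^V\big(e^{-V}(f'+\varepsilon_sV'f)\big)'.$$

(iii) *Assume that the law of $Z_0$ is admissible. Then $H_s$ is finite and locally absolutely continuous on $(0,\infty)$, and for almost every $s$,*

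$$\frac{dH_s}{ds}=-J_s+\varepsilon_s(b_s-a_s),\qquad (b_s-a_s)^2\le a_sJ_s. \tag{13}$$

*Let $0\le s_0<s_1\le\infty$. Let $\mathbf P$ be the law of $Z$ between these times, and $\mathbf Q$ that of the stationary solution of (7) with $\varepsilon=0$. Then*

$$H(\mathbf P|\mathbf Q)\le H_{s_0}+\frac14\int_{s_0}^{s_1}\varepsilon_s^2a_s\,ds. \tag{14}$$

(iv) *Assume that $|\varepsilon|\le1/4$ on a bounded interval $[s_0,s_1]$. Let $g_{s_0}\in L^2(\mu)$ and $S\in L^2([s_0,s_1],L^2(\mu))$. Let $g$ be the solution of $\partial_sg=\mathcal L_sg+S$ given by the transition kernels of $Z$ and Duhamel's formula. Then $g$ is continuous with values in $L^2(\mu)$, square integrable with values in $H^1(\mu)$, and*

$$(\partial_sg,\varphi)=-(g'+\varepsilon_sV'g,\varphi')+(S,\varphi),\qquad\varphi\in H^1(\mu). \tag{15}$$

## 3. Longtime convergence for a general target

### 3.1. Convergence of the entropy

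**Theorem 2.** *Assume (1) and let $m$ be admissible. The function $t\mapsto H(\psi_t|\psi_\infty)$ is finite on $(0,\infty)$ and nonincreasing on $[0,\infty)$. For almost every $t$,*

$$\frac d{dt}H(\psi_t|\psi_\infty)\le-c\,\frac{J(\psi_t|\psi_\infty)}{\sqrt{1+H(\psi_t|\psi_\infty)}}, \tag{16}$$

*where $c>0$ depends only on $V$ and $\ell$. Moreover,*

$$\lim_{t\to\infty}H(\psi_t|\psi_\infty)=0 .$$

In particular, $\psi_t\to\psi_\infty$ in total variation, $\varepsilon_s\to0$, and $s(t)\sim ht/2$.

**Remark 1.** The computation (13) comes from [11]. It shows that the Fisher information is small at some large times. Without LSI, this does not prevent a small and remote mass from carrying a fixed amount of entropy. We exclude this by working on the path space. The tools are the classical bound (14), see [8], and the representation of densities as conditional expectations, which is used for linear diffusions in [9].

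We will use the convex function $\Theta(y)=(1+y)\ln(1+y)-y$ on $[-1,\infty)$. It satisfies $H_s=\int\Theta(f_s-1)\,d\mu$ and

$$\tfrac13\,(y^2\wedge|y|)\le\Theta(y)\le y^2,\qquad \Theta(y)\le y\ln(1+y)\quad\text{if }y\ge0. \tag{17}$$

**Proof of Theorem 2.** For $s>0$, we have $a_s>0$ by Lemma 2(ii), and $a_s\le C(1+H_s)$ by (9). Write $K_s=K(a_s,b_s)$. By (11) and (13),

$$\frac{dH_s}{ds}=-J_s+K_s(b_s-a_s)^2\le-(1-a_sK_s)J_s\le-\frac{cJ_s}{\sqrt{1+H_s}} .$$

This proves (16). The monotonicity extends to $s=0$, since (14) gives $\limsup_{s\to0}H_s\le H_0$. Furthermore, $\varepsilon_s^2a_s\le(a_sK_s)^2J_s\le J_s$, so that

$$\int_1^\infty\varepsilon_s^2a_s\,ds\le\int_1^\infty J_s\,ds\le CH_1\sqrt{1+H_1}<\infty. \tag{18}$$

Apply (14) on the whole interval $[1,\infty)$. We obtain that $\mathbf P$ has a density $\mathcal D$ with respect to $\mathbf Q$, and that $\Theta(\mathcal D-1)\in L^1(\mathbf Q)$. Under $\mathbf Q$, the position $Z_s$ has law $\mu$, and $f_s(Z_s)=\mathbb E_{\mathbf Q}[\mathcal D|Z_s]$. By Jensen's inequality,

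$$0\le\Theta(f_s(Z_s)-1)\le\mathbb E_{\mathbf Q}[\Theta(\mathcal D-1)|Z_s].$$

Hence the families $(f_s)_{s\ge1}$ and $(\Theta(f_s-1))_{s\ge1}$ are uniformly integrable with respect to $\mu$.

By (18), there are times $s_j\to\infty$ such that $J_{s_j}=4\|(\sqrt{f_{s_j}})'\|^2\to0$. Since $\|\sqrt{f_{s_j}}\|=1$, a subsequence of $f_{s_j}$ converges locally uniformly to a constant. By uniform integrability, this constant is $1$, and $H_{s_j}\to0$ along the subsequence. We conclude by monotonicity. ∎

### 3.2. The dynamics near equilibrium

For $u\in H^1(\mu)$, set

$$D(u)=(V',u')=\big((V')^2-V'',u\big),\qquad Q(u)=\|u'\|^2-\kappa D(u)^2,$$

and define

$$\lambda_\star=\inf\Big\{Q(u):\ u\in H^1(\mu),\ \textstyle\int u\,d\mu=0,\ \|u\|=1\Big\}. \tag{19}$$

By the Cauchy–Schwarz inequality and Lemma 1(ii),

$$|D(u)|\le C\big(\|u\|\wedge\|u'\|\big),\qquad(1-\kappa I)\|u'\|^2\le Q(u)\le\|u'\|^2 . \tag{20}$$

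Thus $Q$ is a closed form on the centered functions of $L^2(\mu)$. We denote by $A\ge0$ the associated self-adjoint operator. By (20), *$\lambda_\star>0$ if and only if $\mu$ satisfies a Poincaré inequality* $\operatorname{Var}_\mu(u)\le C\|u'\|^2$.

The first lemma needs no functional inequality.

**Lemma 3.** *There is $\delta_0>0$ with the following property. If $\|f_{s_0}-1\|\le\delta_0$, then for $s\ge s_0$ the function $u=f-1$ solves $\partial_su+Au=N$, where*

$$|(N,\varphi)|\le C|D(u)|\,(\|u\|+\|u'\|)\,\|\varphi'\|,\qquad\text{and}\qquad\frac d{ds}\|u\|^2\le-Q(u). \tag{21}$$

**Proof.** For $s\ge s_0$ we have $H_s\le\delta_0^2$. So $(a_s,b_s)$ stays near $(I,I)$, and Lemma 2(iv) applies. Since $a_s-b_s=D(u)$, we have $\varepsilon_s=-K_sD(u)$, and (15) gives the equation with

$$(N,\varphi)=(K_s-\kappa)D(u)D(\varphi)+K_sD(u)\,(V'u,\varphi').$$

We have $|K_s-\kappa|\le C(|a_s-I|+|b_s-I|)\le C\|u\|$. Together with (10), this gives the bound on $N$. By (20), it follows that $|(N,u)|\le C\|u\|Q(u)$. Hence $\frac d{ds}\|u\|^2\le-2(1-C\|u\|)Q(u)$, and a continuity argument concludes for small $\delta_0$. ∎

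A general solution need not satisfy the assumption of Lemma 3 at any time. We will therefore split it into a square integrable part and a nonnegative remainder.

**Lemma 4.** *Let $0<\lambda<\lambda_\star$. Assume that, on a time interval, $f=g+v$ with $g,v\ge0$ and $g$ as in Lemma 2(iv). Set*

$$p=\int v\,d\mu,\qquad \mathsf e=\int(1+(V')^2)\,v\,d\mu,\qquad u=g-1+p .$$

*There is $\delta_1=\delta_1(V,\ell,\lambda)>0$ such that, as long as $H_s\vee p_s\le\delta_1$,*

$$\frac d{ds}\|u\|^2\le-2\lambda\|u\|^2+C(\mathsf e^2+\|S\|^2). \tag{22}$$

*Moreover,*

$$H_s\le4(\|u\|^2+p^2)+4\int v\ln(1+v)\,d\mu . \tag{23}$$

**Proof.** The function $u$ is centered. By (15),

$$\frac12\frac d{ds}\|u\|^2=-\|u'\|^2-\varepsilon_s(1-p)D(u)-\varepsilon_s(V'u,u')+(S,u).$$

In the second term, we use $\varepsilon_s=-K_sD(u)+O(\mathsf e)$ and $(1-p)K_s=\kappa+O(\sqrt{\delta_1})$. In the third term, we use $\varepsilon_s=O(\sqrt{\delta_1})$ and (10). By the Poincaré inequality and (20), the right-hand side is at most

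$$-(1-C\sqrt{\delta_1})\,Q(u)+C(\mathsf e+\|S\|)\sqrt{Q(u)} .$$

Young's inequality and (19) give (22).

For (23), let $y=g-1$. If $v\le|y|$, then $\Theta(y+v)\le4y^2$ by (17). Otherwise $0\le y+v\le2v$, and $\Theta(y+v)\le4v\ln(1+v)$. Finally, $\|y\|^2=\|u\|^2+p^2$. ∎

### 3.3. Heavy-tailed targets

When the Poincaré inequality fails, Theorem 2 can be quantified through the weak Poincaré inequalities of [20].

**Proposition 1.** *Assume that $V'$ and $dm/d\mu$ are bounded. Assume that, for some $\alpha:(0,1)\to[1,\infty)$,*

$$\operatorname{Var}_\mu(u)\le\alpha(r)\|u'\|^2+r\,(\sup u-\inf u)^2\qquad\text{for all }r\in(0,1),\ u\in H^1(\mu).$$

*Then, for each $q\in(0,1)$, there are constants $c,C$, depending also on $m$, such that*

$$H(\psi_t|\psi_\infty)\le C\inf_{0<r<1}\big(e^{-ct/\alpha(r)}+r^q\big).$$

**Proof.** Since $a_s\to I>0$, (18) gives $\int_0^\infty\varepsilon_s^2\,ds<\infty$. By Girsanov's theorem, the density of $\mathbf P$ with respect to $\mathbf Q$ on $[0,s]$ is the product of $f_0(Z_0)$ and the stochastic exponential of a martingale with bracket at most $\frac12\|V'\|_\infty^2\int_0^\infty\varepsilon^2$. Hence $\sup_s\|f_s\|_{L^p(\mu)}<\infty$ for every $p<\infty$. By Theorem 2 and interpolation, $u_s=f_s-1$ tends to zero in $L^2(\mu)$. So Lemma 3 applies from some time on.

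Take $p=2/(1-q)$ and $M=r^{-1/p}$, and apply the assumption to $f_s\wedge M$. We get

$$\|u_s\|^2\le2\alpha(r)\|u_s'\|^2+2rM^2+2\|(f_s-M)^+\|^2\le2\alpha(r)\|u_s'\|^2+Cr^q .$$

We conclude with (20), (21), Gronwall's lemma and the bound $H_s\le\|u_s\|^2$. ∎

**Remark 2.** The functions $\alpha$ below come from Examples 1 and 2 of [4], and potentials are given up to an additive constant. For $V=(1+x^2)^{p/2}$ with $0<p<1$, one may take $\alpha(r)=C(\ln(2/r))^{2/p-2}$, and the entropy is $O(\exp(-ct^{p/(2-p)}))$. For $V=\frac{1+\nu}2\ln(1+x^2)$, one may take $\alpha(r)=Cr^{-2/\nu}$, and the entropy is $O(t^{-\nu'/2})$ for all $\nu'<\nu$.

## 4. Optimal exponential rates

### 4.1. The rate in total variation

**Theorem 3.** *Assume (1).*

(i) *Let $0<\lambda<h\lambda_\star/2$, and assume that*

$$\int\exp\Big(\frac{V(x)}2\wedge M|x|\Big)\,m(dx)<\infty\qquad\text{for all }M>0. \tag{24}$$

*Then $\int|\psi_t-\psi_\infty|+H(\psi_t|\psi_\infty)=O(e^{-\lambda t})$ as $t\to\infty$.*

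(ii) *For every $\lambda>h\lambda_\star/2$, there is a bounded and compactly supported initial density such that $\limsup_{t\to\infty}e^{\lambda t}\int|\psi_t-\psi_\infty|=\infty$.*

*In particular, the solutions with compactly supported initial laws converge at a common exponential rate if and only if $\mu$ satisfies a Poincaré inequality.*

**Remark 3.** Condition (24) holds as soon as $m$ has all exponential moments. It does not require $m$ to be close to $\mu$. Some tail condition is necessary: if $V'$ is bounded, so is the drift, and a polynomial tail of $m$ rules out exponential convergence. For mean-field Langevin dynamics, local convergence under a Poincaré inequality is proved in [24].

The proof of (i) splits the solution with a killing term, in the spirit of the enlargement method of [10]. It uses a weight which grows only linearly, but retains the spectral gap. The next lemma is proved in Appendix C.

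**Lemma 5.** *Let $0<\lambda_0<\lambda_\star$. For $M$ large enough, the function*

$$w(x)=\int_0^x\big((-M)\vee V'(y)\wedge M\big)\,dy$$

*satisfies $c|x|-C\le w(x)\le(V(x)+C)\wedge M|x|$. Moreover, there are $R>0$ and $\bar\varepsilon\in(0,1/4]$ such that, for $|\varepsilon|\le\bar\varepsilon$ and compactly supported $z\in H^1(\mathbb R)$,*

$$\int\Big((z')^2+\big(U_\varepsilon+2\lambda_\star1_{[-R,R]}\big)z^2\Big)dx\ge\lambda_0\int z^2dx,\qquad U_\varepsilon=\frac{1+\varepsilon}2(V'w'-V'')-\frac{(w')^2}4 . \tag{25}$$

**Proof of Theorem 3(i).** In this proof, constants may depend on $m$. Choose $2\lambda/h<\lambda_0<\lambda_\star$ and apply Lemma 5. By (24), $\langle m,e^{w/2}\rangle<\infty$. In particular, $m$ has a second moment and is admissible. Write $\|\phi\|_w^2=\int\phi^2e^w\,dx$.

*Step 1: an a priori bound.* We have $|w'|\le M$, $|w''|\le L$ and $V'w'\ge0$. So Itô's formula gives $\mathbb E[e^{w(Z_s)}|Z_0=x]\le e^{(L+M^2)s+w(x)}$. With Lemma 2(ii), the transition density from $x$ has $\|\cdot\|_w$-norm at most $C_se^{w(x)/2}$. By Minkowski's inequality, $\|f_s\psi_\infty\|_w$ is locally bounded on $(0,\infty)$.

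*Step 2: the killed process.* By Theorem 2, there is $s_0>0$ such that $|\varepsilon_s|\le\bar\varepsilon$ for $s\ge s_0$. From time $s_0$ on, kill $Z$ at rate $2\lambda_\star1_{[-R,R]}(Z_s)$. The Lebesgue density $\phi_s\le f_s\psi_\infty$ of the surviving part solves

$$\partial_s\phi=\big(\phi'+(1+\varepsilon_s)V'\phi\big)'-2\lambda_\star1_{[-R,R]}\phi .$$

Let $z=\phi e^{w/2}$, and let $\zeta=\zeta_j$ be the cutoff function of Appendix B, where the required local regularity is also checked. Multiplying by $\zeta^2\phi e^w$ and integrating by parts, we get

$$\frac12\frac d{ds}\int(\zeta z)^2=-\int\Big(((\zeta z)')^2+\big(U_{\varepsilon_s}+2\lambda_\star1_{[-R,R]}\big)(\zeta z)^2\Big)+\int\Big((\zeta')^2-\zeta\zeta'\big((1+\varepsilon_s)V'-w'\big)\Big)z^2 .$$

The last integral is at most $C\int_{|x|\ge j}z^2$. We apply (25), integrate in time, and let $j\to\infty$ using Step 1. This gives $\|\phi_s\|_w\le Ce^{-\lambda_0s}$ for $s\ge s_0$.

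*Step 3: the remaining part.* Let $v=\phi/\psi_\infty$ and $g=f-v\ge0$. Conditioning on the killing time shows that $g$ is the solution of Lemma 2(iv) with $g_{s_0}=0$ and $S=2\lambda_\star1_{[-R,R]}v$. Since $w\ge c|x|-C$, the Cauchy–Schwarz inequality yields

$$p_s+\mathsf e_s+\|S_s\|\le C\|\phi_s\|_w\le Ce^{-\lambda_0s}.$$

So Lemma 4 applies for large $s$, with an exponent in $(\lambda_0,\lambda_\star)$, and it gives $\|u_s\|\le Ce^{-\lambda_0s}$. Therefore $\int|f_s-1|\,d\mu\le\|u_s\|+2p_s\le Ce^{-\lambda_0s}$. In addition,

$$\int v\ln(1+v)\,d\mu\le\int(\phi^2+\phi V^+)\,dx\le Ce^{-\lambda_0s},$$

so that $H_s\le Ce^{-\lambda_0s}$ by (23). We conclude with $s(t)\sim ht/2$. ∎

**Proof of Theorem 3(ii).** The number $\lambda_\star$ may be zero, and it need not be an eigenvalue. We use Dirichlet quotients, as in the theory of backward uniqueness [1]. Fix $\lambda_\star<\lambda_0<\lambda_1<\lambda_2<2\lambda/h$. On the dual of the form domain of $A$, consider the scalar product $(u,v)_-=(u,(1+A)^{-1}v)$ and its norm $\|\cdot\|_-$. Note that $\|(1+A)u\|_-^2=\|u\|^2+Q(u)$.

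*Step 1: a slowly decaying solution.* Choose a bounded centered $\varphi\in H^1(\mu)$ with $Q(\varphi)<\lambda_0\|\varphi\|^2$. By the Cauchy–Schwarz inequality, $\|\varphi\|^2/\|\varphi\|_-^2<1+\lambda_0$. Let $f_0$ be the probability density proportional to $(1+\delta\varphi)1_{[-R_\delta,R_\delta]}$, and let $u=f-1$. We take $R_\delta$ so large that $u_0/\delta\to\varphi$ in $L^2(\mu)$ as $\delta\to0$.

For small $\delta$, Lemma 3 gives $\|N\|_-\le\omega\|(1+A)u\|_-$, where $\omega=C|D(u)|$. By (20) and (21), $\omega\le1/4$ and $\int_0^\infty\omega^2\le C\delta^2$. As long as $u\ne0$, set

$$\varrho=\frac{\|u\|^2}{\|u\|_-^2},\qquad y=(1+A)u-\varrho u,\qquad Y=\frac{\|y\|_-}{\|u\|_-}.$$

Then $(y,u)_-=0$, $\partial_su=-y-(\varrho-1)u+N$, and $\|N\|_-\le\omega(Y+\varrho)\|u\|_-$. Hence

$$\varrho'=\frac{2(\partial_su,y)_-}{\|u\|_-^2}\le-2Y^2+2\omega(Y+\varrho)Y\le-Y^2+2\omega^2\varrho^2,$$

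$$\frac d{ds}\ln\|u\|_-\ge-(\varrho-1)-\omega(Y+\varrho).$$

The first inequality gives $1/\varrho(s)\ge1/\varrho(0)-C\delta^2$. We fix $\delta$ so small that $\varrho\le1+\lambda_0$ at all times. The same inequality then shows that $\int Y^2<\infty$. By the second inequality, $u$ never vanishes and

$$\|u_s\|_-\ge c\,\|u_0\|_-\,e^{-\lambda_0s-C\sqrt s}. \tag{26}$$

*Step 2: passage to total variation.* Suppose that the conclusion of (ii) fails for this solution. Then $\|u_s\|_{L^1(\mu)}=O(e^{-\lambda_2s})$. The function $(V')^2-V''$ belongs to every $L^p(\mu)$ with $p<\infty$, and $\|u_s\|$ is bounded. By Hölder's inequality, $\omega_s=O(e^{-\lambda's})$ for all $\lambda'<\lambda_2$. Since $\int_0^\infty Q(u)\,ds<\infty$, we obtain $\int_0^\infty e^{\lambda_1s}\|N_s\|_-\,ds<\infty$.

Let $\Pi=1_{[0,\lambda_1)}(A)$ and $\bar u=\Pi u_0+\int_0^\infty e^{rA}\Pi N_r\,dr$. By Duhamel's formula,

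$$u_s-e^{-sA}\bar u=e^{-sA}(1-\Pi)u_0+\int_0^se^{-(s-r)A}(1-\Pi)N_r\,dr-\int_s^\infty e^{(r-s)A}\Pi N_r\,dr .$$

The right-hand side is $O(e^{-\lambda_1s})$ in the norm $\|\cdot\|_-$. Thus $(\chi,e^{-sA}\bar u)=O(e^{-\lambda_1s})$ for every bounded centered $\chi\in H^1(\mu)$.

This function of $s$ is the Laplace transform of a finite signed spectral measure carried by $[0,\lambda_1)$. For $\operatorname{Re}z<0$, the Stieltjes transform of this measure equals $\int_0^\infty e^{zs}(\chi,e^{-sA}\bar u)\,ds$, so it extends holomorphically to $\{\operatorname{Re}z<\lambda_1\}$. By the Stieltjes inversion formula, the measure vanishes. Since $\chi$ ranges over a dense set of centered functions, $\bar u=0$. Hence $\|u_s\|_-=O(e^{-\lambda_1s})$, which contradicts (26). ∎

### 4.2. The rate in entropy

We now return to the class of initial laws considered in [11], where only the entropy is assumed finite. A very small mass, placed very far away, may then carry most of the entropy. Its evolution is governed by the gradient flow and not by the linearized equation. Define

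$$q(\tau)=\limsup_{|x|\to\infty}\frac{V(\theta_\tau(x))}{V(x)} .$$

By (8), the logarithmic derivative of $V-\min V$ along the flow lies in $[-2L,0]$. Therefore $e^{-2L\tau}\le q(\tau)\le1$, and $|\theta_\tau(x)|\to\infty$ as $|x|\to\infty$, locally uniformly in $\tau$. It follows that $q$ is submultiplicative. By Fekete's lemma, we may set

$$\gamma=\lim_{\tau\to\infty}\frac{-\ln q(\tau)}{2\tau}=\sup_{\tau>0}\frac{-\ln q(\tau)}{2\tau}\in[0,L],\qquad \Lambda=h\,(\lambda_\star\wedge\gamma). \tag{27}$$

For instance, if $V'(x)/x$ has positive limits at $\pm\infty$, then $\gamma$ is the smaller of the two.

**Theorem 4.** *Assume (1). Then $\Lambda>0$ if and only if $\mu$ satisfies a logarithmic Sobolev inequality. Moreover:*

(i) *For every $0<\lambda<\Lambda$, there is $C=C(V,\ell,\lambda)$ such that, for all $\psi_0$ with finite entropy and all $t\ge0$,*

$$H(\psi_t|\psi_\infty)\le C\,H(\psi_0|\psi_\infty)\exp\Big(C\sqrt{H(\psi_0|\psi_\infty)}-\lambda t\Big). \tag{28}$$

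(ii) *For every $\lambda>\Lambda$, there is $\psi_0$ with finite entropy such that $\limsup_{t\to\infty}e^{\lambda t}H(\psi_t|\psi_\infty)=\infty$.*

(iii) *Assume that $\Lambda>0$. For $\psi_0=1_{[x,x+1]}$ with $|x|$ large,*

$$H(\psi_t|\psi_\infty)\ge c\,H(\psi_0|\psi_\infty)\qquad\text{for all }t\le c\sqrt{H(\psi_0|\psi_\infty)} .$$

*Furthermore, the law of $X_t$ converges to $\mu$ if and only if $\mathbb E[X_0^2]<\infty$.*

**Remark 4.** Under LSI, (16) shows that (3) holds with $\lambda(H)=c(1+H)^{-1/2}$. By (iii), this order is optimal in an estimate of the form (3). By (i), the deterioration is only a delay, and it does not affect the asymptotic rate. For linear Langevin diffusions, entropy decay rates better than those derived from LSI are obtained under other assumptions in [26].

We first relate $\gamma$ to the logarithmic Sobolev inequality.

**Lemma 6.** *If LSI($\rho$) holds, then $\gamma\ge\rho$ and $\lambda_\star\ge(1-\kappa I)\rho$, and both $V(x)$ and $V'(x)^2$ lie between $cx^2$ and $Cx^2$ for large $|x|$. Conversely, if $\gamma>0$, then LSI($\rho$) holds for some $\rho>0$.*

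**Proof.** The law $\mathcal N(x,1)$ satisfies $H\ge V(x)-C$ and $\sqrt J\le|V'(x)|+L+1$. So LSI($\rho$) implies $\liminf_{|x|\to\infty}(V')^2/V\ge2\rho$. This gives $q(\tau)\le e^{-2\rho\tau}$. It also gives $|(\sqrt V)'|\ge c$ near infinity, whence the lower bounds on $V$ and $(V')^2$. The upper bounds follow from (1). Finally, LSI($\rho$) implies $\rho\operatorname{Var}_\mu(u)\le\|u'\|^2$, and we apply (20).

Conversely, assume that $q(\tau)<1$ for some $\tau$. Since $V(x)-V(\theta_\tau(x))\le\tau e^{2L\tau}V'(x)^2$, we get $\liminf_{|x|\to\infty}(V')^2/V>0$. Thus, near infinity, $V'$ does not vanish, $V''/(V')^2\to0$, and $|V+\ln|V'||/(V')^2$ is bounded. These three conditions imply LSI by [3, Théorème 6.4.3]. ∎

The main step is a contraction estimate which is uniform over all densities with small entropy.

**Lemma 7.** *Let $0<\lambda_0<\lambda_\star\wedge\gamma$. There are $T,\eta_0>0$ such that $H_0\le\eta_0$ implies $H_T\le e^{-2\lambda_0T}H_0$.*

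**Proof.** Fix $\lambda_1\in(\lambda_0,\lambda_\star\wedge\gamma)$ and let $\eta=H_0>0$. In this proof, $C$ and $C_1$ do not depend on $T$, while $C_T$ may. The symbol $o(1)$ refers to $\eta\to0$ for fixed $T$, uniformly in $f_0$. By Lemma 6, there is $c_0>0$ with $\int e^{2c_0x^2}d\mu<\infty$. Set

$$R_1^2=\frac{\ln(1/\eta)}{c_0},\qquad R_2^2=\frac{\ln(1/\eta)}{2L}.$$

*Step 1: splitting.* Let $v_0=(f_0-1)1_{\{f_0>2\}}$ and $g_0=f_0-v_0$. Let $v_s$ and $g_s$ be their images under the transition kernels of (7), where $\varepsilon$ is that of the nonlinear solution. By (17), $\|g_0-1\|^2\le3\eta$ and $p\le3\eta$. Young's inequality $vy\le\Theta(v)+e^y$ gives

$$c_0\int_{|x|>R_1}x^2v_0\,d\mu\le\eta+\int_{|x|>R_1}e^{c_0x^2}d\mu\le C\eta . \tag{29}$$

By (12) and (29), for $s\le T$,

$$\mathsf e_s\le C_T\int(1+x^2)v_0\,d\mu\le C_T\,\eta\ln(1/\eta).$$

Lemma 4, with $S=0$, therefore yields

$$\|u_T\|^2+p^2\le\big(3e^{-2\lambda_1T}+o(1)\big)\eta . \tag{30}$$

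*Step 2: the remainder on $[-R_2,R_2]$.* By Lemma 2(ii), $v_T\le C_T\,\eta\,e^V$. Since $V(x)\le C+Lx^2$, we have $v_T\le C_T\sqrt\eta$ on $[-R_2,R_2]$. Outside this interval, $\ln(1+v_T)\le Cx^2$ for small $\eta$. Thus

$$\int v_T\ln(1+v_T)\,d\mu\le o(1)\,\eta+C\int_{|x|>R_2}x^2v_T\,d\mu . \tag{31}$$

*Step 3: the remainder outside $[-R_2,R_2]$.* For large $T$, (27) gives $V(\theta_{T-1}(x))\le e^{-2\lambda_1(T-1)}V(x)+C_T$ for all $x$. For small $\eta$, we have $\tau(T)\ge T-1$. Recall that $V$ decreases along the flow and is of order $x^2$. With (12), we deduce that

$$|Z_T|\le C_1e^{-\lambda_1T}|Z_0|+Y,\qquad Y=C_T(1+W^*_T).$$

The ratio $R_1/R_2$ does not depend on $\eta$. So we may take $T$ so large that $C_1e^{-\lambda_1T}R_1\le R_2/2$. If $|x|\le R_1$, then

$$\mathbb E\big[Z_T^21_{\{|Z_T|>R_2\}}\big|Z_0=x\big]\le4\,\mathbb E\big[Y^21_{\{Y>R_2/2\}}\big]=o(1).$$

If $|x|>R_1$, then $\mathbb E[Z_T^2|Z_0=x]\le(2C_1^2e^{-2\lambda_1T}+o(1))\,x^2$. Integrating against $v_0\,d\mu$ and using (29), we get

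$$\int_{|x|>R_2}x^2v_T\,d\mu\le\big(Ce^{-2\lambda_1T}+o(1)\big)\eta .$$

Together with (23), (30) and (31), this gives $H_T\le(Ce^{-2\lambda_1T}+o(1))\eta$. Since $C$ does not depend on $T$, it suffices to choose $T$ large and then $\eta_0$ small. ∎

**Proof of Theorem 4.** The first assertion follows from Lemma 6.

(i) Choose $\lambda/h<\lambda_0<\lambda_\star\wedge\gamma$, and take $T,\eta_0$ from Lemma 7. Decreasing $\eta_0$, we may assume that $2\lambda_0s'(t)\ge\lambda$ whenever the entropy is at most $\eta_0$. Write $H(t)=H(\psi_t|\psi_\infty)$. By (16) and LSI, $H'\le-cH/\sqrt{1+H}$. So $\sqrt H$ decreases at a speed bounded from below while $H\ge1$, and $H$ decreases exponentially afterwards. Hence $H(t_*)\le\eta_0$ for some $t_*\le C(1+\sqrt{H(0)})$.

Equation (2) is autonomous, so Lemma 7 can be iterated from time $t_*$. With the monotonicity of $H$, we get, for $t\ge t_*$,

$$H(t)\le e^{2\lambda_0T}e^{-2\lambda_0(s(t)-s(t_*))}H(t_*)\le Ce^{-\lambda(t-t_*)}H(0).$$

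The final bound also holds for $t\le t_*$, by monotonicity. This proves (28).

(ii) If $\lambda>h\lambda_\star$, the claim follows from Theorem 3(ii) and the Csiszár–Kullback inequality $(\int|\psi-\psi_\infty|)^2\le2H(\psi|\psi_\infty)$.

Assume now that $\lambda>h\gamma$. By (27), $q(j)\ge e^{-2\gamma j}$ for every integer $j\ge1$. So there are points $x_j$ such that

$$V_j:=V(x_j)\ge e^{j^2},\qquad V(\theta_j(x_j))\ge\tfrac12e^{-2\gamma j}V_j .$$

Let $\psi_0=\sum_jp_j1_{[x_j,x_j+1]}$, with $p_j$ proportional to $1/(j^2V_j)$. By (8), the function $\sqrt{V-\min V}$ is Lipschitz, so that $\int V\psi_0<\infty$. Since $\psi_0$ is bounded, its entropy is finite.

By Theorem 2, there are times $s_j\sim j$ with $\tau(s_j)=j$. Let $E_j$ be the interval with center $\theta_j(x_j)$ and radius $e^{(2L+1)j}$. For large $j$, (12) gives $P_j:=\mathbb P(Z_{s_j}\in E_j)\ge p_j/2$. The Lipschitz property gives $V\ge y_j:=\frac14e^{-2\gamma j}V_j$ on $E_j$, so that $\mu(E_j)\le2e^{(2L+1)j-y_j}$. Note that $j+\ln(1/p_j)=o(y_j)$. By Jensen's inequality for $\Theta$ on $E_j$,

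$$H_{s_j}\ge P_j\ln\frac{P_j}{e\,\mu(E_j)}\ge\frac{p_jy_j}4\ge c\,j^{-2}e^{-2\gamma j}$$

for large $j$. The corresponding times satisfy $t_j\sim2j/h$, and the claim follows.

(iii) By Lemma 6, $H(\psi_0|\psi_\infty)$ is of order $x^2$. By (6), $\mathbb E[X_t^2]\ge x^2/4$ for $t\le c|x|$. The variational formula for the entropy gives

$$H(\psi_t|\psi_\infty)\ge c_0\,\mathbb E[X_t^2]-\ln\int e^{c_0y^2}\mu(dy),$$

and the lower bound follows. If $\mathbb E[X_0^2]<\infty$, then $m$ is admissible and Theorem 2 applies. Otherwise $\langle m,(V')^2\rangle=\infty$ by Lemma 6, and $X_t=X_0+\ell B_t/\sqrt2$ does not converge in law. ∎

### 4.3. Examples and practical counterparts

Near equilibrium, the differential inequality of [11] gives the rate $h\rho(1-\kappa I)$. By Lemma 6, this is at most $\Lambda$. The following examples show that either term in $\Lambda=h(\lambda_\star\wedge\gamma)$ can be the smaller one.

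- For the standard Gaussian target, $I=\rho=\gamma=1$. The Hermite polynomials diagonalize $Q$, and the term $\kappa D(u)^2$ only affects $x^2-1$. Hence $\lambda_\star=1\wedge2(1-\kappa)$. For $\ell=2.38$, one has $\kappa\simeq0.58$, and $\Lambda$ is exactly twice the rate above.

- Let $V(x)=\sqrt{1+x^2}+\gamma x^2/2+\text{const}$, for which the constant in (27) is indeed $\gamma$. The Poincaré constant of a log-concave law on $\mathbb R$ is bounded by a universal multiple of its variance [5]. By (20), $\lambda_\star$ stays bounded from below as $\gamma\to0$. For small $\gamma$, we thus have $\Lambda=h\gamma$, which is much smaller than the linearized rate.

By Theorem 4(iii), a constant $\ell$ leads to a burn-in time at least proportional to the initial distance. This agrees with the poor performance of the constant $\ell$ strategy in the experiments of [11, Section 5].

## 5. Longtime behavior of the RWM algorithm

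### 5.1. Uniform in time propagation of chaos

Let $P^n_k$ be the law of $X^n_k$. For $x\in\mathbb R^n$, let $\nu_x=\frac1n\sum_i\delta_{x_i}$. The log-likelihood ratio per component is

$$\mathcal R^n_k=\frac1n\ln\frac{dP^n_k}{d\mu^{\otimes n}},$$

with the value $+\infty$ on a $\mu^{\otimes n}$-null set carrying the singular part of $P^n_k$. For a deterministic starting point, $P^n_k$ has an atom and its relative entropy is infinite for all $k$. This is why we consider convergence in probability.

**Theorem 5.** *Assume (1). Let $(X^n_0)_n$ be exchangeable and $m$-chaotic, with $\sup_n\mathbb E[(X_0^{1,n})^4]<\infty$.*

(i) *If $k_n/n\to t\in(0,\infty]$, then $\mathcal R^n_{k_n}(X^n_{k_n})\to H(\psi_t|\psi_\infty)$ in probability.*

(ii) *If $k_n/n\to\infty$, then for each $j$ the law of $(X^{1,n}_{k_n},\dots,X^{j,n}_{k_n})$ converges to $\mu^{\otimes j}$ in total variation.*

(iii) *For every bounded continuous function $\varphi$,*

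$$\lim_{n\to\infty}\ \sup_{k\ge0}\ \mathbb E\Big|\frac1n\sum_{i=1}^n\varphi(X_k^{i,n})-\mathbb E[\varphi(X_{k/n})]\Big|=0 .$$

The proof rests on the following domination.

**Lemma 8.** *Under the assumptions of Theorem 5, let $k_n/n\to t\in(0,\infty)$ and $0<\delta<t$. There are nonnegative measures $\xi^n_k$ such that $\sup_{k\ge k_n}\xi_k^n(\mathbb R^n)\to0$ and*

$$P^n_k\le2\,e^{n(H(\psi_t|\psi_\infty)+5\delta)}\,\mu^{\otimes n}+\xi^n_k\qquad\text{for all }k\ge k_n. \tag{32}$$

**Proof.** Since $\mu^{\otimes n}$ is invariant, it suffices to treat $k=k_n$, for large $n$.

*Step 1: convergence in the Wasserstein distance $W_2$.* The function $y\mapsto e^y\wedge1$ is $1$-Lipschitz. Removing the term $i=1$ from the acceptance probability makes it independent of $G^1_{k+1}$. Therefore

$$\big|\mathbb E[G^1_{k+1}1_{\mathcal A_{k+1}}|\mathcal F_k^n]\big|\le C\sigma_n(1+|X^{1,n}_k|).$$

Expanding the fourth power in (4), we get $\mathbb E[1+(X^{1,n}_{k+1})^4]\le(1+C/n)\,\mathbb E[1+(X_k^{1,n})^4]$. So the fourth moments at step $k_n$ are bounded. With Theorem 1(ii), it follows that $W_2(\nu_{X^n_{k_n}},\psi_t)\to0$ in probability.

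*Step 2: summing over the acceptance patterns.* Let $j_n=\lfloor\delta n\rfloor$. By Theorem 1, the average of the conditional acceptance probabilities over the last $j_n$ steps exceeds some constant $2c_1>0$, with probability tending to one. The number of accepted moves differs from the sum of these probabilities by a martingale with variance at most $j_n$. So the event $\Omega_n$ that at least $c_1j_n$ of these moves are accepted has probability tending to one.

Let $\phi_\vartheta$ be the density of $P^n_{k_n-j_n}*\mathcal N(0,\vartheta\,\mathrm{Id})$. It is a symmetric function on $\mathbb R^n$. For a deterministic subset $\mathcal S$ of the last $j_n$ steps, the vector $X^n_{k_n-j_n}+\sigma_n\sum_{k\in\mathcal S}G_k$ has density $\phi_{\sigma_n^2|\mathcal S|}$. On $\Omega_n$, the vector $X^n_{k_n}$ is one of these vectors, with $\sigma_n^2|\mathcal S|\ge\vartheta_0:=c_1\ell^2\delta/2$. A union bound gives

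$$\mathbb P(X^n_{k_n}\in dx,\ \Omega_n)\le2^{\delta n}\sup_{\vartheta\ge\vartheta_0}\phi_\vartheta(x)\,dx . \tag{33}$$

*Step 3: a bound on typical points.* Let $\mathcal T_n=\{x:W_2(\nu_x,\psi_t)\le r\}$. We choose $r>0$ so small that $2r^2\le\delta^2\vartheta_0$ and

$$\langle\nu_x,V\rangle\le\int V\psi_t+\delta\qquad\text{for all }x\in\mathcal T_n . \tag{34}$$

This is possible because $V$ is continuous with at most quadratic growth. The density $\psi_t$ is bounded and has a second moment, so $\psi_t\ln\psi_t$ is integrable. Let $\Sigma=\int\psi_t\ln\psi_t$. By the law of large numbers, the set $\mathcal T_n\cap\{\psi_t^{\otimes n}\le e^{n(\Sigma+\delta)}\}$ has $\psi_t^{\otimes n}$-probability at least $1/2$ for large $n$. Hence the Lebesgue measure of $\mathcal T_n$ is at least $\frac12e^{-n(\Sigma+\delta)}$.

The inequality $|y-z|^2\le(1+\delta)|x-z|^2+(1+1/\delta)|x-y|^2$, used in the Gaussian kernel, gives

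$$\phi_\vartheta(x)\le(1+\delta)^{n/2}\,e^{|x-y|^2/(2\delta\vartheta)}\,\phi_{(1+\delta)\vartheta}(y).$$

If $x,y\in\mathcal T_n$, then $|x-y|^2\le4nr^2$ after a permutation of the components of $y$. By symmetry, $\phi_\vartheta(x)\le e^{3n\delta/2}\phi_{(1+\delta)\vartheta}(y)$ for all $\vartheta\ge\vartheta_0$. Integrating in $y$ over $\mathcal T_n$, we obtain

$$\sup_{\vartheta\ge\vartheta_0}\phi_\vartheta(x)\le2e^{n(\Sigma+5\delta/2)},\qquad x\in\mathcal T_n .$$

By (34), $1\le e^{n(\int V\psi_t+\delta)}\psi_\infty^{\otimes n}(x)$ on $\mathcal T_n$. Since $H(\psi_t|\psi_\infty)=\Sigma+\int V\psi_t$, the bound (33) gives (32). The remainder has mass at most $\mathbb P(\Omega_n^c)+\mathbb P(X^n_{k_n}\notin\mathcal T_n)$, which tends to zero. ∎

**Proof of Theorem 5.** The law $m$ has a fourth moment, so it is admissible.

(i) By Markov's inequality, $\mu^{\otimes n}(\mathcal R^n_k>y)\le e^{-ny}$. If $t<\infty$, then (32) gives

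$$P^n_{k_n}\big(\mathcal R^n_{k_n}>H(\psi_t|\psi_\infty)+6\delta\big)\to0 .$$

If $t=\infty$, we apply Lemma 8 to the sequence $\lfloor nT\rfloor$. This gives the same bound with $H(\psi_T|\psi_\infty)$, which is arbitrarily small by Theorem 2.

For the lower bound, let $\varphi$ be bounded and continuous, with $\int e^\varphi d\mu=1$. Then

$$P^n_k\big(\{x:\mathcal R^n_k(x)<\langle\nu_x,\varphi\rangle-\delta\}\big)\le e^{-n\delta}\int e^{\sum_i\varphi(x_i)}\mu^{\otimes n}(dx)=e^{-n\delta}.$$

If $t=\infty$, take $\varphi=0$. If $t<\infty$, then $\langle\nu_{X^n_{k_n}},\varphi\rangle\to\int\varphi\psi_t$ in probability, and the supremum of $\int\varphi\psi_t$ over such functions $\varphi$ is $H(\psi_t|\psi_\infty)$.

(ii) Let $\epsilon>0$. By Theorem 2, we may choose $T$ and $\delta$ such that $H(\psi_T|\psi_\infty)+5\delta<\epsilon^2/j$. Split the components into $\lfloor n/j\rfloor$ disjoint blocks of length $j$. For a Borel set $E\subset\mathbb R^j$, let $N_E$ be the proportion of blocks which belong to $E$. By Hoeffding's inequality,

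$$\mu^{\otimes n}\big(|N_E-\mu^{\otimes j}(E)|>\epsilon\big)\le2e^{-2\lfloor n/j\rfloor\epsilon^2}.$$

By Lemma 8 applied to $\lfloor nT\rfloor$, the $P^n_{k_n}$-probability of this event tends to zero, uniformly in $E$. By exchangeability, the mean of $N_E$ is the probability that the first block belongs to $E$. This proves (ii).

(iii) It suffices to prove the convergence along any sequence $k_n$ such that $k_n/n$ has a limit in $[0,\infty]$. If the limit is finite, we use Theorem 1(ii). If it is infinite, we use (ii) and Theorem 2. ∎

### 5.2. Relation to earlier results

By Theorem 5(ii), any fixed number of components reaches equilibrium in $O(n)$ iterations, for every target satisfying (1). The starting point may be deterministic, for example $(x,\dots,x)$. Roberts and Rosenthal [19] proved an $O(n)$ bound for one component in the bounded Lipschitz distance, on average over starting points drawn from the target.

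Nonasymptotic bounds for the RWM algorithm are derived from isoperimetric or Poincaré-type inequalities in [2, 15, 25]. They concern the law of the whole vector and do not need a product structure. Theorem 5 is complementary to them. It requires no such inequality and follows the law at all times, but it gives no rate in $n$.

The comparison of Gaussian kernels in Lemma 8 is an elementary Harnack inequality, in the spirit of [23]. The idea that Gaussian smoothing makes the entropy continuous for $W_2$ is used in [17]. It becomes applicable to the Metropolis chain because the sum over acceptance patterns in (33) costs only $2^{\delta n}$.

## Appendix A: Proof of Lemma 1

(i) The mean of $V$ over $[x-1,x+1]$ differs from $V(x)$ by at most $L/6$. Jensen's inequality gives the second bound in (8). Since $e^{-V}$ is integrable, it follows that $V\to\infty$. The first bound follows from

$$\min V\le V\big(x-V'(x)/L\big)\le V(x)-V'(x)^2/(2L).$$

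(ii) It is known that a Lipschitz score is sub-Gaussian, see for example [6, Lemma 4]. We recall the argument. Integrating the inequality $e^{-V(x)+yV'(x)}\le e^{-V(x-y)+Ly^2/2}$ in $x$ gives $\int e^{yV'}d\mu\le e^{Ly^2/2}$. Averaging over $y\sim\mathcal N(0,1/(2L))$ gives the first claim.

Let $\varphi$ be $(V')^2-I$ or $V''-I$. This function is centered under $\mu$, so $\ln\int e^{y\varphi}d\mu\le Cy^2$ for $|y|\le1/(8L)$. The variational formula for the entropy gives $y\int\varphi\psi\le H+Cy^2$. Taking $y=\pm(\sqrt H\wedge\frac1{8L})$ yields (9).

(iii) For $u\in C^1_c(\mathbb R)$, an integration by parts gives

$$\|V'u\|^2=\int(V''u^2+2V'uu')\,d\mu\le L\|u\|^2+2\|V'u\|\,\|u'\|.$$

This implies (10), which extends to $H^1(\mu)$ by density.

(iv) We use [11, Lemma 1]. It states that $\Gamma-2\mathcal G$ has the sign of $a-b$. It also states that $F=(b\Gamma-2a\mathcal G)/(b-a)$ extends to a continuous function with a positive infimum on each set $[0,M]\times[-M,M]$, and that

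$$F(I,I)=2\ell^2\big((1+\xi^2)\Phi(-\xi)-\xi\Phi'(\xi)\big).$$

The function $2\mathcal G/\Gamma-1$ is smooth for $a>0$ and vanishes on the diagonal. So its quotient $K$ by $b-a$ is smooth, and it is nonnegative. One has $1-aK=F/\Gamma$, which gives $K(I,I)=\kappa$.

It remains to bound $F$ from below for large $a$. With $y=\ell(b-2a)/(2\sqrt a)$, we have $\mathcal G=\ell^2e^{-\ell^2b^2/(8a)}e^{y^2/2}\Phi(y)$. Recall that $|y|e^{y^2/2}\Phi(y)\to1/\sqrt{2\pi}$ as $y\to-\infty$. Hence $\sqrt a\,\mathcal G\to\ell/\sqrt{2\pi}$ and $\sqrt a\,F\to\ell\sqrt{2/\pi}$ as $a\to\infty$, uniformly for $|b|\le L$. Since $\Gamma\le\ell^2$, this proves (11). ∎

## Appendix B: Proof of Lemma 2 and existence of solutions

(i) Both bounds follow from Gronwall's lemma, since the drift is $2L$-Lipschitz.

(ii) Condition on $Z_0$ and on the bridge $\tilde W_r=W_r-\frac rsW_s$, $r\le s$. Then $Z_s=\Xi(W_s)$, where $W_s\sim\mathcal N(0,s)$ and

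$$\Xi'=\frac{\sqrt2}s\int_0^s\exp\Big(-\int_r^s(1+\varepsilon_{r'})V''(Z_{r'})\,dr'\Big)dr\in\big[\sqrt2e^{-2Ls},\sqrt2e^{2Ls}\big].$$

The change of variables formula gives the upper bound. It also shows that the conditional density at $y$ is at least $c_s\exp(-C_s|y-\Xi(0)|^2)$. By (i), $|\Xi(0)|\le C_s(1+|Z_0|+\sup|\tilde W|)$, and the lower bound follows. The equation for $f$ is the Fokker–Planck equation, in the sense of distributions.

*Local regularity and cutoffs.* Multiply the Lebesgue density of $Z_s$ by a smooth function with compact support in $(0,\infty)\times\mathbb R$. By (ii), the product solves the heat equation with a right-hand side in $L^2(H^{-1})$. So the density is locally in $L^2(H^1)$, and its time derivative is locally in $L^2(H^{-1})$. The same holds for the killed density in Section 4.1. The chain rule is therefore valid against compactly supported weights.

We use the weights $\zeta_j(x)=\zeta_1(x/j)$, where $\zeta_1$ is smooth, even, nonincreasing on $\mathbb R_+$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $V'$ grows at most linearly,

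$$|\zeta_j'|+|\zeta_j''|+|V'\zeta_j'|\le C\,1_{\{|x|\ge j\}}. \tag{35}$$

(iii) By (12), $a_s$ is locally bounded. The bound (14) is the usual consequence of Girsanov's theorem, localization and the lower semicontinuity of the entropy [8]. The case $s_1=\infty$ follows because the entropy on the whole path space is the supremum of the entropies on bounded time intervals.

If $H_0<\infty$, then $H_s$ is locally bounded by (14). If $\langle m,V\rangle<\infty$, then $\mathbb E[V(Z_s)]$ is locally bounded by (12) and Taylor's formula, and $H_s\le\ln\|f_s\psi_\infty\|_\infty+\mathbb E[V(Z_s)]$. In both cases, $\int f_s(1+|\ln f_s|)\,d\mu$ is locally bounded on $(0,\infty)$.

With $\zeta=\zeta_j$, the chain rule and integrations by parts give

$$\begin{aligned}\frac d{ds}\int\zeta(f\ln f-f)\,d\mu={}&-\int\zeta\frac{(f')^2}f\,d\mu+\varepsilon_s\int\zeta\big(V''-(V')^2\big)f\,d\mu\\&+\int\big(\zeta''-(1+\varepsilon_s)V'\zeta'\big)(f\ln f-f)\,d\mu .\end{aligned}$$

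Integrate between two positive times and let $j\to\infty$. We use monotone convergence for the first term on the right, and dominated convergence with (35) for the others. This proves the identity in (13). When $J_s<\infty$, the same cutoffs give $a_s-b_s=\int V'f_s'\,d\mu$, and the Cauchy–Schwarz inequality completes (13).

(iv) By (10), the bilinear form $(g'+\varepsilon_sV'g,\varphi')$ is bounded on $H^1(\mu)$. For $|\varepsilon_s|\le1/4$, it satisfies $(g'+\varepsilon_sV'g,g')\ge\frac14\|g'\|^2-C\|g\|^2$. By Lions' theorem on parabolic equations with bounded coercive forms [14, Chapter 3], equation (15) has a solution with the stated regularity.

For $\varphi\in C_c^\infty$, let $\varphi_r(x)=\mathbb E[\varphi(Z_s)|Z_r=x]$. By (1), this function has two bounded space derivatives and solves the backward Kolmogorov equation. Its time derivative is bounded by $C(1+|V'|)\in L^2(\mu)$. It is therefore a valid test function in (15), and using it yields Duhamel's formula. ∎

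*Existence for (2) when $\langle m,(V')^2\rangle<\infty$.* By Theorem 1(i), there is a strong solution $X^j$ starting from $X_01_{\{|X_0|\le j\}}$. Let $a^j(t)$ and $b^j(t)$ be its two moments. By (1) and (6), the functions $\sqrt{a^j}$ and $b^j$ are equicontinuous and locally bounded. Along a subsequence, $(a^j,b^j)$ converges locally uniformly to some $(a,b)$. By the uniform lower bound in Lemma 2(ii), $a(t)>0$ for $t>0$.

The coefficients therefore converge boundedly on $(0,\infty)$. By Gronwall's lemma, $X^j$ converges in probability to the solution $X$ of the equation with the given coefficients $\Gamma(a,b)$ and $\mathcal G(a,b)$. By (12), the variables $V'(X^j_t)^2$ are uniformly integrable. Hence $a(t)=\mathbb E[V'(X_t)^2]$ and $b(t)=\mathbb E[V''(X_t)]$, and $X$ solves (2). ∎

## Appendix C: Proof of Lemma 5

*Growth of $w$.* We treat $x\ge1$, the case $x\le-1$ being symmetric. Let $\bar\mu(x)=\mu([x,\infty))$. By Muckenhoupt's criterion [16], the Poincaré inequality implies that $\sup_{x\ge0}\bar\mu(x)\int_0^xe^V<\infty$. For $0\le x<y$, we deduce that

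$$(y-x)^2\le\int_x^ye^V\int_x^ye^{-V}\le C\,\frac{\bar\mu(x)}{\bar\mu(y)} .$$

With (8), this gives, for $x\ge1$ and $d>2$,

$$e^{V(x)-V(x+d)}\le C\,\bar\mu(x+d-1)\int_0^{x+1}e^V\le C\,\frac{\bar\mu(x+d-1)}{\bar\mu(x+1)}\le\frac C{(d-2)^2}.$$

Fix $d>2$ such that $V(x+d)-V(x)\ge1$ for all $x\ge1$. Then $V'$ is positive somewhere in each interval $[x,x+d]$, so that $V'\ge-Ld$ on $[1,\infty)$.

Let $M\ge Ld+1$. On $[1,\infty)$, we have $w'=V'\wedge M$, which gives the upper bound on $w$. On an interval $[x,x+d]$, either $w'=V'$ throughout, or $V'>M$ at some point, and then $w'\ge M-Ld\ge1$ throughout. In both cases $w(x+d)-w(x)\ge1$, which gives the lower bound.

*Proof of (25).* Fix $\lambda_1\in(\lambda_0,\lambda_\star)$ and let $U=(V')^2/4-V''/2$. Apply the inequality $\lambda_\star\operatorname{Var}_\mu(u)\le\|u'\|^2$ to $u=ze^{V/2}$. It gives

$$\int\big((z')^2+Uz^2\big)\ge\lambda_\star\int z^2-\lambda_\star\Big(\int ze^{-V/2}\Big)^2 .$$

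The last square is at most $2\int_{-R}^Rz^2+2\mu(|x|>R)\int z^2$. So, for $R$ large,

$$\int\Big((z')^2+\big(U+2\lambda_\star1_{[-R,R]}\big)z^2\Big)\ge\lambda_1\int z^2 . \tag{36}$$

We now use the IMS localization formula (see [21]), with a partition according to the size of $V'$. Let

$$\chi=\frac\pi2\Big(0\vee\Big(\frac{2|V'|}M-1\Big)\wedge1\Big),\qquad z_1=z\cos\chi,\qquad z_2=z\sin\chi .$$

Then $z^2=z_1^2+z_2^2$ and $(z')^2=(z_1')^2+(z_2')^2-(\chi')^2z^2$, with $|\chi'|\le\pi L/M$.

Where $z_1\ne0$, we have $w'=V'$ and $|V'|\le M$, so that $U_\varepsilon\ge U-|\varepsilon|(M^2+L)/2$. Where $z_2\neq0$, we have $V'w'\ge(w')^2\ge M^2/4$, so that $U_\varepsilon\ge M^2/32-L$ for $|\varepsilon|\le1/4$. Take $M$ such that $M^2/32-L\ge\lambda_1$, and apply (36) to $z_1$. The left-hand side of (25) is then at least

$$\Big(\lambda_1-\frac{\pi^2L^2}{M^2}-\frac{|\varepsilon|(M^2+L)}2\Big)\int z^2 .$$

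It remains to choose $M$ large and then $\bar\varepsilon$ small. ∎
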